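\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{Associability as Experiment: Tight Regret Bounds for\\ Unsigned-Error Gates on a Gaussian Tracking Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Pearce--Hall gate sets the rate of a delta rule from the sizes of its prediction errors. Qiao (2025) built such a gate into linear attention, found small gains at best, and attributed this to a confusion of noise with volatility. We determine how much any such gate can achieve on the standard task that poses this problem: predicting a $d$-dimensional Gaussian random walk observed in Gaussian noise, with an unknown Kalman gain in $[1/4,3/4]$. Over $T$ trials, the minimax regret against the Kalman filter is $\Theta(dT)$ for monotone functions of an exponential error trace. For arbitrary functions of the past error norms it is $\Theta(d+\sqrt{dT})$. Seeing the current norm as well gives $\Theta(d+d\sqrt{T/(d+\log T)})$, which is $\Theta(\sqrt{T/\log T})$ for scalar outcomes. Signed errors give $\Theta(d+\log T)$. The two square-root lower bounds allow unlimited memory, computation and randomization. They rest on a bound for the Fisher information of error magnitudes under arbitrary feedback, proved by a sign-reflection argument. If the gain itself drifts by at most $s\le d^{-3/2}/16$ per trial, the gap is permanent: the optimal excess error per trial and coordinate is $\Theta((s/d)^{2/5})$ from past norms and $\Theta((s/d)^{2/3})$ from signed errors.
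\end{abstract}

\section{Introduction}

A memory should be rewritten quickly when the world changes and slowly when observations are merely noisy. Pearce and Hall (1980) proposed that animals set this rate from recent unsigned prediction error, and hybrids of their rule with error correction are common models of human learning (Li et al., 2011). Qiao (2025) carries the hybrid over to sequence models as PH-attention, a DeltaNet layer (Schlag et al., 2021) whose write rate depends on a trace of error norms.

The reported gains are small. On a task mixing volatile and noisy cues, an oracle rate improves accuracy by $0.072$, while PH-attention gives no significant improvement. At lower noise it recovers $14\%$ of the oracle's gain. Qiao explains this by the fact that noise and volatility both enlarge the error, and supports the explanation with a grid search over gates. That leaves open whether the fault lies in the particular gate or in the signal it reads. Could a longer history, a deep network or a separate rate for each channel close the gap?

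We answer this question for the classical model in which a delta rule with the right rate is the optimal predictor. Unsigned errors can separate noise from volatility, so the confusion is not inherent in the signal. But they do so only when the memory runs at a wrong rate, and the resulting cost is polynomial in the horizon. With signed errors it is logarithmic.

\paragraph{Status of the statements.} In Qiao's labeling, all our results are derived (\textbf{[D]}). We report no measurements. Proofs are in Appendix~\ref{app:proofs}.

\paragraph{Contributions.} For the Gaussian task of Section~\ref{sec:setting}, we give:
\begin{enumerate}
\item \emph{Matching upper and lower bounds for unsigned gates} (Section~\ref{sec:regret}, Table~\ref{tab:rates}), in both dimension and horizon. For scalar outcomes, the one-trial lag of the Pearce--Hall rule costs a factor of order $\sqrt{\log T}$.
\item \emph{An information inequality for error magnitudes} (Section~\ref{sec:info}). For any gate that reads only past magnitudes, their Fisher information about the optimal rate $K$ is at most $24K^{-3}$ times the regret.
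\item \emph{Tight rates under slowly drifting volatility} (Section~\ref{sec:drift}), where the penalty for discarding signs persists in the long-run average.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Minimax regret for a constant unknown gain, up to absolute constants. The $\log T$ order in the last row is classical and is included for comparison.}
\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
The rate is & Dimension $d$ & $d=1$ & Statement\\
\midrule
a monotone function of an error trace & $dT$ & $T$ & Prop.~\ref{prop:trace}\\
any function of past error norms & $d+\sqrt{dT}$ & $\sqrt T$ & Thm.~\ref{thm:main}(1)\\
any function of past and current norms & $d+d\sqrt{T/(d+\log T)}$ & $\sqrt{T/\log T}$ & Thm.~\ref{thm:main}(2)\\
any function of the signed errors & $d+\log T$ & $\log T$ & Thm.~\ref{thm:main}(3)\\
\bottomrule
\end{tabular}
\end{table}

\section{The Setting}
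\label{sec:setting}

\paragraph{The memory.} Present a cue with unit key $k$ repeatedly, with outcomes $v_t\in\R^d$. The delta-rule prediction $\hat v_t=k\mathbf S_{t-1}$ obeys
\[
e_t=v_t-\hat v_t,\qquad \hat v_{t+1}=\hat v_t+\beta_te_t,\qquad \hat v_1=0 .
\]

\paragraph{The task.} For a scale $\sigma>0$ and gains $K_t$, the outcomes are
\begin{equation}
v_t=m_t+\sigma\xi_t,\qquad m_{t+1}=m_t+K_t\sigma\xi_t,\qquad m_1=0,\qquad \xi_t\overset{\text{iid}}{\sim}N(0,I_d).
\label{eq:model}
\end{equation}
Unless stated otherwise, $K_t=K\in[1/4,3/4]$ is constant. Equation~\ref{eq:model} is then the innovation form of a random walk observed in noise. The walk starts from $N(0,K\sigma^2I_d)$ and has step variance (volatility) $K^2\sigma^2$, and the noise variance is $(1-K)\sigma^2$. The Kalman prediction is $m_t$, which is the delta rule with $\beta_t=K$ (Muth, 1960).

\paragraph{Regret.} With $z_t=(m_t-\hat v_t)/\sigma$, define
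\[
R_T=\sigma^{-2}\sum_{t=1}^T\E\bigl(\|v_t-\hat v_t\|^2-\|v_t-m_t\|^2\bigr)=\sum_{t=1}^T\E\|z_t\|^2 .
\]
The minimax regret of a class of gates is the infimum over the class of $\sup_{K,\sigma}R_T$.

\paragraph{Gates.} A gate chooses each real number $\beta_t$ by an arbitrary measurable rule. It may use $t$, $d$, $T$ and a random seed $\omega$ independent of the outcomes, but not $K$ or $\sigma$. It is
\begin{itemize}
\item \emph{lagged} if it also reads $\|e_1\|,\dots,\|e_{t-1}\|$, as in the Pearce--Hall rule;
\item \emph{immediate} if it reads $\|e_1\|,\dots,\|e_t\|$;
\item \emph{signed} if it reads $e_1,\dots,e_t$.
\end{itemize}
A \emph{channelwise} lagged or immediate gate reads every coordinate magnitude $|e_{u,i}|$ for the same trials $u$, and chooses a separate rate $\beta_{t,i}$ for each coordinate. AdaGrad and RMSProp without momentum, applied to the squared prediction error, are channelwise immediate gates.

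Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. The constants in $\Theta$ and $\Omega$ are also absolute.

\section{Unsigned Gating: What Can Be Learned, and at What Cost}
\label{sec:regret}

We first confirm Qiao's diagnosis for gates of the classical form.

\begin{proposition}[Monotone traces, {[D]}]
\label{prop:trace}
Let $a_0=0$, $a_t=(1-\eta)a_{t-1}+\eta\|e_t\|$ and $\beta_t=f_t(a_{t-1})$, where $\eta\in(0,1]$ and each $f_t$ is a deterministic monotone function. For $T\ge4$, there are $K\in\{1/4,3/4\}$ and $\sigma\in[1,2]$ with $R_T\ge c\,dT$.
\end{proposition}

The fixed rate $1/2$ has regret $O(dT)$, so such a gate gains at most a constant factor in the worst case. This holds for increasing and decreasing $f_t$, however steep, and for any decay $\eta$. General unsigned gates do better, and our main result says by how much.

\begin{theorem}[Three regret regimes, {[D]}]
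\label{thm:main}
For all $d\ge1$ and $T\ge2$, the minimax regret over $K\in[1/4,3/4]$ and $\sigma>0$ is as follows.
\begin{enumerate}
\item \emph{(Lagged.)} It is $\Theta(d+\sqrt{dT})$, also for channelwise lagged gates.
\item \emph{(Immediate.)} It is $\Theta\bigl(d+d\sqrt{T/(d+\log T)}\bigr)$. For channelwise immediate gates it is $\Omega\bigl(d+\sqrt{dT/\log(dT)}\bigr)$.
\item \emph{(Signed.)} It is $\Theta(d+\log T)$. This order is attained by a gate that reads only the past error norms of a second delta-rule memory, whose predictions are not scored.
\end{enumerate}
The lower bounds hold even if $\sigma=1$ is known. The upper bounds use rates in $[0,1]$.
\end{theorem}

\paragraph{The optimal gates run experiments.} The lagged gate begins by cycling through the rates $1,0,0$. Its errors then include one-step and two-step differences of the outcomes, whose sizes identify $K$. The immediate gate also waits for errors of size about $\sqrt{\log T}$. On those trials it perturbs its rate in a random direction and checks the size of the next error. A large error makes this experiment more informative at the same cost. The lower bound in part (1) shows that no lagged gate can reproduce the effect.

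The bound extends to a full attention state when cues do not overlap.

\begin{corollary}[Many cues, {[D]}]
\label{cor:cues}
Present $N$ orthonormal keys in a fixed order, each $T\ge2$ times. Let each cue have its own gain and an independent process~\eqref{eq:model} that advances once per presentation. If the write rate depends only on the cue, the position and the past error norms of all cues, then the worst-case total regret is at least $cN(d+\sqrt{dT})$.
\end{corollary}

This covers PH-attention with any parameters, provided its base gate depends only on the cue and position. It also covers every replacement of its associability trace by another function of the past error norms.

\section{Hidden Signs: The Information in an Error Magnitude}
\label{sec:info}

At the correct rate, the errors are $\sigma\xi_t$ whatever the value of $K$. A slightly wrong rate correlates successive errors at first order but changes their sizes only at second order. The next theorem turns this observation about fixed rates into a bound for arbitrary feedback.

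\begin{theorem}[Information costs regret, {[D]}]
\label{thm:info}
Fix a channelwise immediate gate, $n\ge1$ and $\sigma=1$. Let $K_t=K_t^0+\theta h_t$ with deterministic $K_t^0,h_t$, and take a value of $\theta$ at which all $K_t\in[\kappa,1]$, where $\kappa>0$. Every bounded measurable function $Y$ of $\omega$ and $(|e_{t,i}|)_{t\le n,\,i\le d}$ satisfies
\begin{equation}
(\partial_\theta\E_\theta Y)^2\le I_n\,\E_\theta Y^2,\qquad
I_n=\frac8{\kappa^3}\sum_{t<n}h_t^2\sum_{i=1}^d\E_\theta\bigl[\xi_{t,i}^2\min(z_{t+1,i}^2,1)\bigr].
\label{eq:info}
\end{equation}
If the gate is channelwise lagged, then
\begin{equation}
I_n\le\frac{24}{\kappa^3}\sum_{t<n}h_t^2\,\E_\theta\|z_{t+1}\|^2 .
\label{eq:infolag}
\end{equation}
\end{theorem}

Equation~\ref{eq:info} says that the Fisher information of the magnitudes is at most $I_n$. For a lagged gate and a constant gain, this is at most $24K^{-3}R_n$.

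The difficulty is that the magnitudes have no convenient likelihood. Their density is a sum over hidden signs, and the gate adaptively chooses the interactions among those signs. We avoid evaluating the sum. Negating one coordinate of all errors up to a given trial is invisible to the gate, and it changes the joint density by an explicit factor. Each such reflection yields a term that can be subtracted from the score without changing its correlation with $Y$. What remains has variance at most $I_n$.

\section{Drifting Volatility: A Permanent Gap}
\label{sec:drift}

An adaptive rate matters most when the best rate keeps changing. Suppose $K_t\in[1/4,3/4]$ and $|K_{t+1}-K_t|\le s\le1/16$. Equation~\ref{eq:model} still describes a noisy random walk, with noise variance $(1-K_t)\sigma^2$ and volatility $(K_t^2+K_{t+1}-K_t)\sigma^2\ge0$.

\begin{theorem}[Tracking a moving gain, {[D]}]
\label{thm:drift}
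Let $0<s\le d^{-3/2}/16$ be known, and let $T$ be sufficiently large in terms of $d$ and $s$. Over all such gain sequences and all $\sigma>0$, the minimax value of $R_T/(dT)$ is $\Theta((s/d)^{2/5})$ for lagged gates, channelwise or not, and $\Theta((s/d)^{2/3})$ for signed gates.
\end{theorem}

The ratio has order $(d/s)^{4/15}$, which is unbounded as the drift slows.

\section{Related Work}

\paragraph{Noise and volatility.} Behrens et al.\ (2007) model learning rates through inferred volatility. Piray and Daw (2021) stress that noise must be estimated too, and that the two have opposite effects on outcome autocorrelation. Pulcu and Browning (2025) find that people partly mistake one for the other. These studies, like Qiao (2025), evaluate particular models. We know of no earlier regret lower bound covering all rates computed from unsigned errors.

\paragraph{Learning a filter from signed errors.} Setting gains from error correlations goes back to Kesten (1958), Mehra (1970) and Sutton (1992). Logarithmic prediction regret is classical for such time series (Rissanen, 1984; Lai and Ying, 1991). Tsiamis and Pappas (2020) and Ghai et al.\ (2020) prove polylogarithmic regret against the Kalman filter for much more general systems. Theorem~\ref{thm:main}(3) is an elementary instance of this theory. Parts (1) and (2) show that such guarantees are unattainable for unsigned gates, already in dimension one.

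\paragraph{Uninformative optimal policies.} Square-root regret is known in derivative-free optimization (Shamir, 2013), dynamic pricing (Keskin and Zeevi, 2014) and adaptive control (Simchowitz and Foster, 2020). Closest in method are Keskin and Zeevi, and Ziemann and Sandberg (2022). They bound Fisher information by regret and then apply the van Trees inequality (Gill and Levit, 1995), and we take this plan from them. Our addition is the information bound for hidden signs, together with the resulting sharp rates.

\paragraph{Ingredients of the constructions.} Estimating a slope from one random perturbation follows Spall (1997). Hadar and Shayevitz (2019) use extreme Gaussian samples to estimate a correlation under a communication budget, which parallels our use of large errors. The segment and restart arguments for Theorem~\ref{thm:drift} follow the pattern of Besbes et al.\ (2015).

\section{Discussion: Consequences for Gate Design}

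\paragraph{1. A larger gate has limited value.} On this task, a network reading all past error magnitudes can improve the worst-case regret of a simple probing schedule by at most a constant factor. Separate channel rates do not change this.

\paragraph{2. An unscored memory removes the penalty.} The cost arises because one memory must both predict and experiment. A second state that only experiments brings the regret down to $O(d+\log T)$, although the gate still reads nothing but error norms.

\section{Limitations}

First, the upper bounds assume Gaussian outcomes. Second, Corollary~\ref{cor:cues} needs orthonormal keys and one step of the walk per presentation. With overlapping keys or irregular gaps, the optimal error variance changes between trials and may itself be informative. Third, we do not cover momentum, forgetting gates, or base gates that read the outcome. Fourth, constants are not optimized, the $\sqrt{\log T}$ gain is established only for very large $T$, and the channelwise immediate bound is tight only up to a logarithmic factor. Finally, our task differs from Qiao's mixed-reliability benchmark, and the theorems do not predict the accuracies measured there.

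\section{Conclusion}

On the Gaussian tracking task, Pearce--Hall gating can be improved from linear regret to square-root regret, and no further while it reads only its own past error magnitudes. Those magnitudes reveal the right learning rate only in proportion to the excess error already incurred.

\appendix
\section{Proofs and Derivations}
\label{app:proofs}

Except in Appendix~\ref{app:trace}, we take $\sigma=1$. This loses nothing for the upper bounds, because the rates of the gates we construct are invariant under rescaling the outcomes. Then $z_1=0$, $e_t=z_t+\xi_t$, and coordinatewise
\begin{align}
z_{t+1}&=(1-K_t)z_t+(K_t-\beta_t)e_t \label{eq:z1}\\
&=(1-\beta_t)z_t+(K_t-\beta_t)\xi_t. \label{eq:z2}
\end{align}
Let $\G_t$ be generated by $\omega,\xi_1,\dots,\xi_t$, so that $z_{t+1}$ is $\G_t$-measurable. We use the Gaussian Poincar\'e inequality: $\operatorname{Var}f(X)\le\E f'(X)^2$ for $X\sim N(0,1)$ and Lipschitz $f$ (Chernoff, 1981). We also use $\E e^{\|\xi_t\|^2/4}=2^{d/2}$.

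\subsection{Theorem~\ref{thm:info} (Information Costs Regret)}

\paragraph{(i) The score.} Up to a constant, the log density of $(v_1,\dots,v_n)$ is $-\frac12\sum_u\|v_u-m_u\|^2$, where $m_{t+1}=m_t+K_t(v_t-m_t)$. At fixed outcomes, $\partial_\theta m_{t+1}=(1-K_t)\partial_\theta m_t+h_t\xi_t$. Put
\[
A_{t,u}=\prod_{j=t+1}^{u-1}(1-K_j),\qquad F_{t,i}=\sum_{u=t+1}^nA_{t,u}\xi_{u,i},\qquad \gamma_t=\sum_{u=t+1}^nA_{t,u}^2\le\frac1\kappa .
\]
The score is $\Gamma=\sum_{t<n}\sum_ih_t\xi_{t,i}F_{t,i}$. The variable $Y$ is a bounded function of $(\omega,v_1,\dots,v_n)$ that does not involve $\theta$, and the outcomes form a smooth nondegenerate Gaussian family. Hence
\begin{equation}
\partial_\theta\E Y=\E[Y\Gamma],\qquad \E\Gamma^2=d\sum_{t<n}h_t^2\gamma_t\le\frac d\kappa\sum_{t<n}h_t^2 .
\label{eq:score}
\end{equation}
This step holds for every bounded function of $\omega$ and the outcomes, so it also applies to signed gates.

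\paragraph{(ii) Reflection.} Given $\omega$, the errors have density $p(e)\propto\exp(-\frac12\sum_u\|e_u-z_u\|^2)$, where $z_u$ is the function of earlier errors given by~\eqref{eq:z1}. Fix $t<n$ and $i$, and write
\[
\zeta=z_{t+1,i},\qquad H=F_{t,i}+\gamma_t\zeta .
\]
Let $\Phi$ negate $e_{1,i},\dots,e_{t,i}$ and leave all other entries alone. It preserves Lebesgue measure and all magnitudes, hence all rates and $Y$.

By~\eqref{eq:z1}, $\Phi$ negates $z_{u,i}$ for $u\le t+1$, and so negates $\xi_{u,i}$ for $u\le t$. For $u>t$ it subtracts $2A_{t,u}\zeta$ from $z_{u,i}$, and so adds $2A_{t,u}\zeta$ to $\xi_{u,i}$. Other coordinates are unchanged. Therefore
\[
\zeta\circ\Phi=-\zeta,\qquad H\circ\Phi=H,\qquad p\circ\Phi=e^{-2\zeta F_{t,i}-2\gamma_t\zeta^2}p=e^{-2\zeta H}p .
\]
Define $U_{t,i}=\xi_{t,i}H(1-\tanh(\zeta H))$. The identity $(1+\tanh x)e^{-2x}=1-\tanh x$ gives $(U_{t,i}p)\circ\Phi=-U_{t,i}p$. Step (iii) shows that $U_{t,i}$ is integrable, so
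\begin{equation}
\E[YU_{t,i}]=0 .
\label{eq:cancel}
\end{equation}

\paragraph{(iii) One remainder.} With $\psi(x)=x\tanh(\zeta x)$, let
\[
W_{t,i}=\xi_{t,i}F_{t,i}-U_{t,i}=\xi_{t,i}\bigl(\psi(H)-\gamma_t\zeta\bigr).
\]
Given $\G_t$, we have $H\sim N(\gamma_t\zeta,\gamma_t)$. Its density is $e^{\zeta x}$ times an even function, and $x(1-\tanh\zeta x)e^{\zeta x}=x/\cosh\zeta x$ is odd. Thus $\E[\psi(H)\mid\G_t]=\E[H\mid\G_t]=\gamma_t\zeta$.

Since $|y|/\cosh^2y\le|\tanh y|$, we have $|\psi'(x)|\le2|\tanh\zeta x|$. With $\mu=\gamma_t\zeta^2$, the conditional second moment of $\zeta H$ is $\mu+\mu^2$. Hence
\begin{equation}
\E[\psi'(H)^2\mid\G_t]\le4\min(1,\mu+\mu^2)\le4\min(1,2\mu)\le\frac8\kappa\min(1,\zeta^2).
\label{eq:psi}
\end{equation}
By the Poincar\'e inequality, $W_{t,i}$ is square integrable, and therefore so is $U_{t,i}$. Moreover $\E[W_{t,i}\mid\G_t]=0$.

\paragraph{(iv) Summing the remainders.} Write $W_{t,i}=\sum_{j\ge0}D_{t,i,j}$, a finite sum with
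\[
D_{t,i,j}=\E[W_{t,i}\mid\G_{t+j+1}]-\E[W_{t,i}\mid\G_{t+j}] .
\]
The variable $W_{t,i}$ depends on the future only through $F_{t,i}$, whose coefficients are deterministic. Given $\G_{t+j}$, the difference $D_{t,i,j}$ is thus a centered function of the single Gaussian $\xi_{t+j+1,i}$. Its derivative is $\xi_{t,i}A_{t,t+j+1}\E[\psi'(H)\mid\G_{t+j+1}]$. The Poincar\'e and Jensen inequalities and~\eqref{eq:psi} give
\[
\E D_{t,i,j}^2\le(1-\kappa)^{2j}\,\frac8\kappa\,\E\bigl[\xi_{t,i}^2\min(z_{t+1,i}^2,1)\bigr].
\]
For fixed $j$, the $D_{t,i,j}$ are orthogonal. For different $t$ they are martingale differences at different times. For equal $t$ and different $i$ they are conditionally independent and centered. By the triangle inequality in $L^2$,
\[
\Bigl\|\sum_{t,i}h_tW_{t,i}\Bigr\|_{L^2}\le\sum_{j\ge0}(1-\kappa)^j\,\kappa\sqrt{I_n}=\sqrt{I_n}.
\]
Equations~\ref{eq:score} and~\ref{eq:cancel} give $\partial_\theta\E Y=\E[Y\sum_{t,i}h_tW_{t,i}]$, and Cauchy--Schwarz proves~\eqref{eq:info}.

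For a channelwise lagged gate, \eqref{eq:z2} has the form $z_{t+1,i}=x+y\xi_{t,i}$ with $x,y$ measurable in $\G_{t-1}$. Then
\[
\E[\xi_{t,i}^2z_{t+1,i}^2\mid\G_{t-1}]=x^2+3y^2\le3\,\E[z_{t+1,i}^2\mid\G_{t-1}],
\]
which proves~\eqref{eq:infolag}. $\square$

\subsection{Theorem~\ref{thm:main} (Lower Bounds) and Corollary~\ref{cor:cues} (Many Cues)}

Give $\theta$ the density $\pi(\theta)=\frac{15}{16\Delta}(1-\theta^2/\Delta^2)^2$ on $[-\Delta,\Delta]$, for which $\int\pi'^2/\pi=10/\Delta^2$. A bar denotes averaging over this prior. We may assume that the average regret is finite. The following lemma is a weighted van Trees inequality.

\begin{lemma}[The cost of one trial]
\label{lem:vt}
Fix a trial $t$ with $K_t=\frac12+\theta h_t\in[0,1]$ on the support of $\pi$, and $h_t\ge\frac12$. Suppose that, for each $i$, every bounded measurable function $Y$ of $(\beta_{t,i},|e_{t,i}|)$ satisfies $(\partial_\theta\E Y)^2\le I(\theta)\E Y^2$. Then
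\[
\Eb\|z_t\|^2+\Eb\|z_{t+1}\|^2\ge\frac{c\,d}{\Delta^{-2}+\bar I}.
\]
\end{lemma}

\begin{proof}
Let $w=\mathbf 1\{|e_{t,i}|\ge\frac12\}$. Given $\G_{t-1}$, the variable $e_{t,i}$ is a Gaussian of variance one, so $\E w\ge\frac12$. Let $\beta'$ be $\beta_{t,i}$ clipped to $[0,1]$, and put
\[
\varphi=(\beta'-\tfrac12)/h_t,\qquad g(\theta)=\E_\theta[w(\varphi-\theta)],\qquad Q(\theta)=\E_\theta[w(\varphi-\theta)^2].
\]
Then $|g|\le\sqrt Q$. Applying the hypothesis to $Y=w(\varphi-\theta_0)$ at $\theta=\theta_0$ gives $|g'+\E w|\le\sqrt{IQ}$. Since $\int(\pi g)'=0$,
\[
\tfrac12\le\Eb w=\int\bigl(\pi'g+\pi(g'+\E w)\bigr)\le\sqrt{\bar Q}\,\bigl(\sqrt{10}/\Delta+\sqrt{\bar I}\bigr).
\]
By~\eqref{eq:z1}, $2z_{t,i}^2+2z_{t+1,i}^2\ge(K_t-\beta_{t,i})^2e_{t,i}^2\ge w(\varphi-\theta)^2/16$. Average and sum over $i$.
\end{proof}

Take $K=\frac12+\theta$, $h_t=1$ and $\Delta=\kappa=\frac14$. The law of $v_1$ does not depend on $K$. The lemma at $t=1$ with $I=0$ therefore gives $\bar R_T\ge cd$ for every class of gates.

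\paragraph{Unsigned gates.} We claim that $I_T\le C(\lambda R_T+1)$, where
\[
\lambda=\begin{cases}1&\text{for channelwise lagged gates},\\ 1+(\log T)/d&\text{for immediate gates},\\ 1+\log(dT)&\text{for channelwise immediate gates}.\end{cases}
\]
The first case is~\eqref{eq:infolag}.

For the second, let $B=8(d+\log T)$. The bound $x\mathbf 1\{x>B\}\le8e^{x/4-B/8}$ gives
\begin{equation}
\E\bigl[\|\xi_t\|^2\mathbf 1\{\|\xi_t\|^2>B\}\bigr]\le8/T .
\label{eq:tail}
\end{equation}
Applying one orthogonal matrix to all innovations leaves the rates unchanged and applies the same matrix to each $z_u$. So the joint law of $(\xi_t,z_{t+1})$ is rotation invariant. For a uniformly random orthogonal $O$ we have $\E(Ox)_i^4=3\|x\|^4/(d(d+2))$, and Cauchy--Schwarz gives $\sum_i\E(Ox)_i^2(Oy)_i^2\le3\|x\|^2\|y\|^2/d$. Splitting on the event $\|\xi_t\|^2\le B$ yields
\[
\sum_i\E\bigl[\xi_{t,i}^2\min(z_{t+1,i}^2,1)\bigr]\le\frac{3B}d\,\E\|z_{t+1}\|^2+\frac8T .
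\]
Summing over $t$ proves the second case. For the third, split each coordinate on $\xi_{t,i}^2\le8(1+\log(dT))$, and use~\eqref{eq:tail} in dimension one with $dT$ in place of $T$.

Since $\bar R_T\ge c$, the claim gives $\Delta^{-2}+\bar I_T\le C\lambda\bar R_T$. Summing Lemma~\ref{lem:vt} over $t<T$ gives $\bar R_T\ge c\,dT/(\lambda\bar R_T)$, that is, $\bar R_T\ge c\sqrt{dT/\lambda}$. Together with $\bar R_T\ge cd$, this proves the lower bounds in parts (1) and (2).

\paragraph{Signed gates.} By~\eqref{eq:score} with $n=t$, the lemma applies at trial $t$ with $I=4dt$. Hence $\bar R_T\ge c\sum_{t<T}1/t\ge c\log T$.

\paragraph{Many cues.} Writes at one key do not affect predictions at an orthogonal key. Draw the gains independently from the prior. Fix one cue, and include the complete outcome sequences of the other cues in $\omega$. By induction over time, all rates and all errors of the other cues are functions of $\omega$ and the past error norms of the fixed cue. That cue is therefore updated by a lagged gate, and its average regret is at least $c(d+\sqrt{dT})$. Sum over cues. $\square$

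\subsection{Theorem~\ref{thm:main} (Upper Bounds)}

Suppose $\beta_t\in[\frac14,\frac34]$ is $\G_{t-1}$-measurable for $t_0\le t<t_1$. Then~\eqref{eq:z2} gives $\E\|z_{t+1}\|^2\le\frac9{16}\E\|z_t\|^2+d\,\E(\beta_t-K_t)^2$, so
\begin{equation}
\sum_{t=t_0}^{t_1}\E\|z_t\|^2\le3\,\E\|z_{t_0}\|^2+3d\sum_{t=t_0}^{t_1-1}\E(\beta_t-K_t)^2 .
\label{eq:exploit}
\end{equation}

\paragraph{Probe blocks.} A \emph{probe block} uses rates $1,0,0$ on trials $t,t+1,t+2$. By~\eqref{eq:z2}, each of $z_{t+1},z_{t+2},z_{t+3}$ has mean squared norm at most $3d$, and
\[
e_{t+1}=\xi_{t+1}-(1-K_t)\xi_t,\qquad e_{t+2}=\xi_{t+2}+K_{t+1}\xi_{t+1}-(1-K_t)\xi_t .
\]
Let $P_1$ and $P_2$ be the averages of $\|e_{t+1}\|^2/d$ and $\|e_{t+2}\|^2/d$ over $n$ disjoint blocks. Each is an average of $dn$ independent squares of centered Gaussians with variance at most $3$.

Put $V(x)=1+(1-x)^2$ and $G(x)=1+x^2/V(x)$. On $[\frac14,\frac34]$ we have $G'(x)\ge2x/V(x)\ge\frac14$. Let $\tilde K$ minimize $|G(x)-P_2/P_1|$ on that interval, and let $\tilde\sigma^2=P_1/V(\tilde K)$. For any $K\in[\frac14,\frac34]$,
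\[
|\tilde K-K|+|\tilde\sigma^2-1|\le CD,\qquad D=|P_1-V(K)|+|P_2-V(K)-K^2| .
\]
Indeed, if $D\le\frac12$, then $P_1\ge\frac12$ and $|G(\tilde K)-G(K)|\le|P_2/P_1-G(K)|\le CD$. Otherwise $|\tilde K-K|\le\frac12\le D$. In both cases $|\tilde\sigma^2-1|\le D+2|\tilde K-K|$.

If the gains in these blocks are all within $\delta$ of $K$, it follows that
\begin{equation}
\E(\tilde K-K)^2\le C\Bigl(\frac1{dn}+\delta^2\Bigr).
\label{eq:probe}
\end{equation}
When $\delta=0$, the Chernoff bound for chi-square variables gives, for $0<x\le1$,
\begin{equation}
\Pr\bigl(|\tilde K-K|+|\tilde\sigma^2-1|>x\bigr)\le4e^{-cnx^2}.
\label{eq:probetail}
\end{equation}

\paragraph{Lagged gate.} Run $n=\lceil\sqrt{T/d}\rceil$ probe blocks and then use the rate $\tilde K$, stopping at trial $T$. By~\eqref{eq:exploit} and~\eqref{eq:probe}, $R_T\le C(dn+T/n)\le C(d+\sqrt{dT})$.

\paragraph{Signed gate.} The signed errors determine the outcomes, so the gate can maintain a second memory that runs probe blocks throughout. Use the rate $\frac12$ for $t\le3$. Afterwards use the estimate $\tilde K$ from the $\lfloor(t-1)/3\rfloor$ blocks that the second memory has completed. By~\eqref{eq:exploit} and~\eqref{eq:probe}, $R_T\le C(d+\sum_{t\le T}1/t)\le C(d+\log T)$.

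\paragraph{Immediate gate: construction.} Let $\Lambda=\log T$. If $d>\Lambda$, or if $T$ is below an absolute constant, the lagged gate already attains the bound. So assume that $d\le\Lambda$ and $T$ is large. Set
\[
n=\lceil T^{2/5}\rceil,\qquad L=\lceil T^{3/5}\rceil,\qquad \ell=\lceil\Lambda^2\rceil,\qquad M=\lceil\sqrt{T/\Lambda}\rceil .
\]
It suffices to prove $R_T\le CdM$. The gate has three phases.
\begin{enumerate}
\item Run $n$ probe blocks to obtain $\tilde K$ and $\tilde\sigma$. Put $b=\tilde\sigma\sqrt d/40$.
\item Run $L$ rounds of $\ell$ trials, and one further trial, at the rate $\tilde K$, with the following exceptions. At the last trial $\tau$ of a round, let $\rho_\tau=\|e_\tau\|$. If $\rho_\tau\ge\tilde\sigma\sqrt\Lambda/10$ and fewer than $M$ experiments have been made, make an \emph{experiment}. That is, draw a fresh uniform sign $\epsilon_\tau$, use $\beta_\tau=\tilde K+\epsilon_\tau b/\rho_\tau$, and on the next trial record
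\[
X_\tau=\tilde K-\epsilon_\tau\,\frac{\|e_{\tau+1}\|^2-d\tilde\sigma^2-b^2}{2b\rho_\tau}.
\]
Here $b/\rho_\tau\le\frac14$, so $\beta_\tau\in[0,1]$.
\item For the remaining trials use $\hat K$, the projection of $M^{-1}\sum_\tau X_\tau$ onto $[\frac14,\frac34]$.
\end{enumerate}

\paragraph{Immediate gate: cost of the first two phases.} Phase 1 costs at most $Cdn$. In phase 2,
\begin{equation}
z_{t+1}=(1-\tilde K)z_t+(K-\tilde K)\xi_t-u_t,
\label{eq:kick}
\end{equation}
where $u_t=\epsilon_tbe_t/\rho_t$ at experiments and $u_t=0$ otherwise. Split $z$ into the solution with $u=0$ and the response to $u$. By~\eqref{eq:exploit} and~\eqref{eq:probe}, the first has total mean squared norm at most $C(d+L\ell/n)$. The second is a convolution of $u$ with a sequence of $\ell_1$ norm at most $4$, so its total squared norm is at most $16Mb^2$. Also $\E b^2\le Cd$, because $\tilde\sigma^2\le P_1$.

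The regret up to and including the first trial of phase 3 is thus at most $CdM$. By~\eqref{eq:exploit} and $T/(M\Lambda)\le M$, it remains to show that
\begin{equation}
\E(\hat K-K)^2\le\frac C{M\Lambda}.
\label{eq:goal}
\end{equation}

\paragraph{Immediate gate: regular rounds.} Call the round ending at $\tau$ \emph{regular} if
\[
|\tilde K-K|+|\tilde\sigma^2-1|\le T^{-1/6},\qquad \|z_\tau\|\le T^{-1/7},\qquad \rho_\tau\le2\Lambda .
\]
By~\eqref{eq:probetail}, the first condition fails with probability at most $4\exp(-cT^{1/15})$. Some $\|\xi_t\|$ exceeds $\Lambda$ with probability at most $T2^{d/2}e^{-\Lambda^2/4}$. Outside these events, \eqref{eq:kick} gives, in every round,
\[
\|z_\tau\|\le(3/4)^{\ell-1}(3\Lambda+4b)+4\Lambda T^{-1/6}\le T^{-1/7},
\]
and hence also $\rho_\tau\le2\Lambda$.

When $\tilde\sigma^2\le2$, each round crosses the threshold with conditional probability at least $\Pr(N(0,1)\ge\sqrt{\Lambda/50})\ge T^{-1/50}$. The number of crossings then dominates a binomial variable with mean at least $T^{29/50}\ge2M$, so it is below $M$ with probability at most $\exp(-T^{29/50}/8)$. Altogether, with probability at least $1-1/T$, all rounds are regular and exactly $M$ experiments are made.

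\paragraph{Immediate gate: accuracy.} Let $\mathcal H_\tau$ be generated by the innovations and random signs before trial $\tau$, together with $\rho_\tau$. Let $\chi_\tau$ indicate a regular round with an experiment. It is $\mathcal H_\tau$-measurable.

Put $y=(1-K)z_\tau+(K-\tilde K)e_\tau$. At an experiment, \eqref{eq:z1} gives $e_{\tau+1}=y+\xi_{\tau+1}-\epsilon_\tau be_\tau/\rho_\tau$. Expanding the squared norm,
\[
X_\tau-K=(1-K)\frac{\langle z_\tau,e_\tau\rangle}{\rho_\tau^2}+\frac{\langle\xi_{\tau+1},e_\tau\rangle}{\rho_\tau^2}-\epsilon_\tau\frac{\|y+\xi_{\tau+1}\|^2-d\tilde\sigma^2}{2b\rho_\tau}.
\]
When $\chi_\tau=1$, we have $\rho_\tau^2\ge c\Lambda$, $b^2\ge cd$, $\|y\|\le1$ and $d|\tilde\sigma^2-1|\le1$. The last numerator then has conditional second moment at most $2d+8$. So each of the three terms has second moment at most $C/\Lambda$ given $\mathcal H_\tau$.

The last two terms have conditional mean zero. For the first, condition further on the unordered pair $\{e_\tau,-e_\tau\}$. Given the past, $e_\tau\sim N(z_\tau,I_d)$, so the conditional mean of $\langle z_\tau,e_\tau\rangle$ is
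\[
\langle z_\tau,e_\tau\rangle\tanh\langle z_\tau,e_\tau\rangle\in\bigl[0,\|z_\tau\|^2\rho_\tau^2\bigr].
\]
Hence $|\E[X_\tau-K\mid\mathcal H_\tau]|\le T^{-2/7}$ when $\chi_\tau=1$.

Each $X_\tau$ is $\mathcal H_{\tau+\ell}$-measurable, so the centered terms are martingale differences. At most $M$ of the $\chi_\tau$ are nonzero. Therefore
\[
\E\Bigl(\frac1M\sum_\tau\chi_\tau(X_\tau-K)\Bigr)^2\le\frac C{M\Lambda}+2T^{-4/7}.
\]
With probability at least $1-1/T$, the expression in parentheses equals $M^{-1}\sum_\tau X_\tau-K$. Projection does not increase the error, and always $|\hat K-K|\le1$. Since $M\Lambda\le2\sqrt{T\Lambda}$, the terms $T^{-4/7}$ and $1/T$ are at most $C/(M\Lambda)$. This proves~\eqref{eq:goal}. $\square$

\subsection{Theorem~\ref{thm:drift} (Tracking a Moving Gain)}

Take $p=\lceil(ds^4)^{-1/5}\rceil$ for lagged gates and $p=\lceil(ds^2)^{-1/3}\rceil$ for signed gates. In both cases $sp\le2$. In the lagged case, $p\ge d$, and both $(sp)^2$ and $(dp)^{-1/2}$ have order $(s/d)^{2/5}$. In the signed case, both $(sp)^2$ and $(dp)^{-1}$ have order $(s/d)^{2/3}$.

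\paragraph{Lower bounds.} Divide time into segments of $4p$ trials. On the $j$th trial of a segment, let
\[
K_t=\tfrac12+\theta h_t,\qquad h_t=\min(j,4p-j)/(2p).
\]
Draw $\theta$ independently for each segment from $\pi$, with $\Delta=sp/8\le\frac14$. These gain sequences are admissible.

Fix a complete segment and the parameters of all other segments. Let $r$ be the sum of $\Eb\|z_t\|^2$ over the segment. The derivative of $K_t$ in its parameter vanishes outside the segment and on its last trial. So~\eqref{eq:infolag} gives $\bar I\le Cr$ for channelwise lagged gates, and~\eqref{eq:score} gives $\bar I\le Cdp$ for signed gates. Summing Lemma~\ref{lem:vt} over $p\le j\le3p$ gives $r\ge c\,dp/(\Delta^{-2}+\bar I)$. Thus
\[
\frac r{dp}\ge c\min\{\Delta^2,(dp)^{-1/2}\}\quad\text{(lagged)},\qquad
\frac r{dp}\ge c\min\{\Delta^2,(dp)^{-1}\}\quad\text{(signed)}.
\]
Average over the other parameters and sum over complete segments.

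\paragraph{Upper bounds.} The lagged gate repeats a cycle of $n=\lceil\sqrt{p/d}\rceil\le2\sqrt{p/d}$ probe blocks, followed by $p$ trials at the resulting rate $\tilde K$. The gain varies by at most $7sp$ within a cycle. By~\eqref{eq:exploit} and~\eqref{eq:probe}, a cycle costs at most
\[
C\Bigl(dn+dp\Bigl(\frac1{dn}+(sp)^2\Bigr)\Bigr)\le Cdp\bigl((dp)^{-1/2}+(sp)^2\bigr).
\]
The signed gate uses the rate $\frac12$ for $3p$ trials. Afterwards it uses the estimate from the last $p$ blocks completed by the second memory. Its regret is at most $Cdp+CdT((dp)^{-1}+(sp)^2)$. Both claims follow for large $T$. $\square$

\subsection{Proposition~\ref{prop:trace} (Monotone Traces)}
\label{app:trace}

Draw $K$ uniformly from $\{\frac14,\frac34\}$ and $\sigma$ uniformly from $[1,2]$, independently. Expectations here include these draws. For $T/2\le t\le T-2$ and $u\le t$, let
\[
w_{t,u}=\frac{\eta(1-\eta)^{t-u}}{1-(1-\eta)^t}.
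\]
Then $\sum_uw_{t,u}=1$. The sum over the stated range of $t$ satisfies
\[
\sum_tw_{t,u}\le\frac{1-(1-\eta)^T}{1-(1-\eta)^{T/2}}\le2 .
\]

Fix $t$. Let $P$, $Q$ and $Z$ be the $w_{t,\cdot}$-weighted averages of $\|e_u\|$, $\|\xi_u\|$ and $\|z_u\|$, so that $|P-\sigma Q|\le2Z$. By monotonicity, $\beta_{t+1}\ge\frac12$ holds exactly when $P\in J$, for a deterministic half-line $J$ (possibly empty or all of $\R$). Since $\sigma Q$ is independent of $K$, the test that declares $K=\frac34$ when $\sigma Q\in J$ errs with probability $\frac12$.

We next show that $\sigma Q$ is rarely near the endpoint of $J$. If $\|\xi_u\|\le2\delta\sqrt d$, at least half of its coordinates have magnitude at most $3\delta$. By Markov's inequality this has probability at most $C\delta$. If $Q\le\delta\sqrt d$, at least half of the weight lies on such $u$, so $\Pr(Q\le\delta\sqrt d)\le C\delta$ as well. Given any value $Q>\delta\sqrt d$, the density of $\sigma Q$ is at most $1/(\delta\sqrt d)$. For a small absolute $\delta$, therefore, $\sigma Q$ is within $\delta^2\sqrt d$ of the endpoint with probability at most $\frac18$.

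Outside this event, and if $2Z<\delta^2\sqrt d$, the tests based on $P$ and on $\sigma Q$ agree. Hence
\[
\Pr\bigl(|\beta_{t+1}-K|\ge\tfrac14\bigr)+\Pr\bigl(2Z\ge\delta^2\sqrt d\bigr)\ge\tfrac38,
\]
and so $d\,\E(\beta_{t+1}-K)^2+\E Z^2\ge cd$. The first term is at most $\E\|z_{t+2}\|^2$ by~\eqref{eq:z2}, which holds for every $\sigma$. The second is at most $\sum_uw_{t,u}\E\|z_u\|^2$ by Jensen's inequality. There are at least $T/5$ values of $t$, and summing over them gives $3\,\E R_T\ge c\,dT$. $\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item T. Behrens, M. Woolrich, M. Walton and M. Rushworth (2007). Learning the value of information in an uncertain world. \emph{Nature Neuroscience} 10.
\item O. Besbes, Y. Gur and A. Zeevi (2015). Non-stationary stochastic optimization. \emph{Operations Research} 63.
\item H. Chernoff (1981). A note on an inequality involving the normal distribution. \emph{Annals of Probability} 9.
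\item U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang (2020). No-regret prediction in marginally stable systems. arXiv:2002.02064.
\item R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item U. Hadar and O. Shayevitz (2019). Distributed estimation of Gaussian correlations. \emph{IEEE Transactions on Information Theory} 65.
\item N. B. Keskin and A. Zeevi (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Operations Research} 62.
\item H. Kesten (1958). Accelerated stochastic approximation. \emph{Annals of Mathematical Statistics} 29.
\item T. L. Lai and Z. Ying (1991). Recursive identification and adaptive prediction in linear stochastic systems. \emph{SIAM Journal on Control and Optimization} 29.
\item J. Li, D. Schiller, G. Schoenbaum, E. Phelps and N. Daw (2011). Differential roles of human striatum and amygdala in associative learning. \emph{Nature Neuroscience} 14.
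\item R. Mehra (1970). On the identification of variances and adaptive Kalman filtering. \emph{IEEE Transactions on Automatic Control} 15.
\item J. Muth (1960). Optimal properties of exponentially weighted forecasts. \emph{Journal of the American Statistical Association} 55.
\item J. Pearce and G. Hall (1980). A model for Pavlovian learning: variations in the effectiveness of conditioned but not of unconditioned stimuli. \emph{Psychological Review} 87.
\item P. Piray and N. Daw (2021). A model for learning based on the joint estimation of stochasticity and volatility. \emph{Nature Communications} 12.
\item E. Pulcu and M. Browning (2025). Humans adapt rationally to approximate estimates of uncertainty. \emph{eLife}, doi:10.7554/eLife.103734.
\item M. Qiao (2025). Attention as conditioning: what classical learning theory predicts about linear transformers. arXiv:2508.08289.
\item J. Rissanen (1984). Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory} 30.
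\item I. Schlag, K. Irie and J. Schmidhuber (2021). Linear transformers are secretly fast weight programmers. \emph{ICML}.
\item O. Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}.
\item M. Simchowitz and D. Foster (2020). Naive exploration is optimal for online LQR. \emph{ICML}.
\item J. Spall (1997). A one-measurement form of simultaneous perturbation stochastic approximation. \emph{Automatica} 33.
\item R. Sutton (1992). Adapting bias by gradient descent: an incremental version of delta-bar-delta. \emph{AAAI}.
\item A. Tsiamis and G. Pappas (2020). Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.
\item I. Ziemann and H. Sandberg (2022). Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.
\end{list}}

\end{document}
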